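# Price-Directed Rollout Can Lose a Linear Factor in the Dynamic Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

In the dynamic traveling salesman problem (TSP) of Toriello, Haskell and Poremba (2014), the salesman learns the costs of the arcs leaving a city when he gets there. Their rollout policy selects each city by re-solving an approximate linear program (ALP). On $n$ cities it is within a factor $1+(1-5/(8\Gamma))n$ of optimal, provided that the smallest arc costs form a metric, each cost varies by a factor of at most $\Gamma$, and the optimal cost-to-go is monotone. Under the same assumptions, we show that the linear order cannot be improved for any $\Gamma>1$, even with four cost scenarios per city. For fixed $\Gamma>1$, the worst-case ratio lies between $(\Gamma/(\Gamma+1))^2(1-1/\Gamma)n-o(n)$ and $(1-1/\Gamma)n+o(n)$. When the convex hulls of the cost supports are hyper-rectangles, as with independent arc costs, it is $\Omega(\sqrt n)$ and $O(n^{2/3}\log^{1/3}n)$. Both lower bounds persist if the ALP is replaced by any stronger lower bound that uses only the supports and means of the remaining problem.

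*Subject classifications*: dynamic routing; rollout policies; approximate linear programming; worst-case analysis.

## 1. Introduction

A common way to control a large dynamic program is to estimate the future cost of each available action with a relaxation, take the action that looks best, and solve the relaxation again in the next state. The method gives a policy and a lower bound at once. However, the error in the bound may be paid again at every step, so a good bound need not give a good policy.

Toriello et al. (2014) analyze this method for a TSP whose random arc costs are revealed one city at a time. Their relaxation is an ALP that depends only on the means and supports of the costs. It is solvable in polynomial time when each support has polynomially many extreme points, and also when the convex hull of each support is a hyper-rectangle. Under the assumptions recalled in §2, the ALP value is at least $5/(8\Gamma)$ times the optimal cost-to-go. Yet their guarantee for the resulting rollout policy (their Theorem 3) is only

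$$1+\Big(1-\frac{5}{8\Gamma}\Big)n. \tag{1}$$

There are reasons to suspect that (1) is far too pessimistic. For fixed $\Gamma$, every policy has ratio $O(n)$ under these assumptions. The nearest neighbor rule applied to the smallest costs has ratio $O(\log n)$ (Rosenkrantz et al. 1977), and a fixed tour from Christofides (1976) has constant ratio. To lose a linear factor, the rollout policy would have to spend a constant fraction of the optimal tour cost on a typical step, while consulting a bound that is always accurate to within a constant factor. We show that this can happen.

### 1.1. Our Contribution

All of our performance bounds are under the assumptions that give (1).

*Section 3.* We identify the strongest bound that uses the same data as the ALP, and we bound the increase in the ALP value when cities are inserted.

*Section 4.* For every $\Gamma>1$, we construct instances with at most four scenarios per city on which the ratio is $\Omega(n)$, and instances with independent arc costs on which it is $\Omega(\sqrt n)$. The results hold for every tie-breaking rule and for every bound between the ALP and the strongest bound of §3. The loss therefore remains even if the combinatorial part of the problem is solved exactly.

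*Section 5.* We improve the coefficient of $n$ in (1) to $1-1/\Gamma$, which is best possible up to a factor $(1+1/\Gamma)^2$. For hyper-rectangles we prove the guarantee $O(\Gamma n^{2/3}\log^{1/3}n)$. Thus the two classes in which the ALP is known to be tractable have polynomially different worst cases.

### 1.2. Literature Review

The closest work is Toriello et al. (2014), from which we take the model, the ALP, its dual and the policy. Their constant $5/8$ comes from Sebő's (2013) bound on the integrality gap of the path TSP, and they observe that a smaller gap would improve (1). Traub and Vygen (2018) bound the gap by $1.5284$, and a recent preprint (arXiv:2612.22861) states that it equals $3/2$. Since the gap is at least $3/2$, this approach cannot give a coefficient below $1-2/(3\Gamma)$. Our coefficient is smaller, and its proof uses no integrality gap. We know of no earlier polynomial lower bound for the policy.

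Rollout based on a sequentially consistent heuristic does no worse than that heuristic (Bertsekas et al. 1997), but the argument does not extend to rollout based on a relaxation. General error bounds for greedy policies appear in de Farias and Van Roy (2003) and, with a sharpness example, in Hansson and Wahlberg (2026). In our setting the approximation errors cannot be chosen freely, since they must be produced by a specified linear program on a metric instance. Cooper (2002) shows that re-solving can hurt in revenue management, and Cristi et al. (2026) give limits on moment-based algorithms in other stochastic problems.

Two of our tools have classical origins. The flows in Lemma 1 are those of the multicommodity formulation of the TSP (Wong 1980); see Toriello (2014) for the relation between the ALP and the Held–Karp bound. The accounting by distance scales in Lemma 4 is in the spirit of Rosenkrantz et al. (1977) and Imase and Waxman (1991).

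We fix notation in §2, prove the results in §§3–5, and discuss what remains open in §6. One counting argument is deferred to the appendix.

## 2. Problem Formulation and Preliminaries

The salesman leaves a depot $0$, visits each city of $N=\{1,\dots,n\}$ once, and returns; we assume $n\ge2$. On reaching $i$ he observes the vector $C_i=(C_{ij})_{j\ne i}$ of outgoing costs. The vectors $C_0,\dots,C_n$ are independent, and $C_i$ has compact support $\mathscr C_i$ and mean $\bar c_i$. Let $d_{ij}$ be the smallest cost of arc $(i,j)$ on the support. An instance is *rectangular* if each $\operatorname{conv}(\mathscr C_i)$ is a product of intervals.

We omit braces around singletons, write $[\,\cdot\,]$ for an indicator, and put $N_t=\{t+1,\dots,n\}$. The optimal expected cost from $i$ with the cities in $U$ unvisited is

$$v(i,\varnothing)=\bar c_{i0},\qquad v(i,U)=\mathsf E\Big(\min_{j\in U}\{C_{ij}+v(j,U\setminus j)\}\Big).$$

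Let $\mathrm{OPT}=v(0,N)$. For a deterministic cost matrix $b$, we denote the corresponding function by $v^b$.

A *$\Gamma$-instance* is one that satisfies the three hypotheses behind (1):

(i) $0<d_{ij}\le C_{ij}\le\Gamma d_{ij}$ for every arc.

(ii) The matrix $d$ is symmetric and obeys the triangle inequality.

(iii) $v(i,U)\le v(i,U\cup j)$ and $v(i,N\setminus i)\le\mathrm{OPT}$ for all distinct $i,j\in N$ and all $U\subseteq N\setminus\{i,j\}$.

Let $V$ be an approximation of $v$. A *$V$-policy* that is at $i$, has $U\neq\varnothing$ left to visit and observes costs $c_i$, goes to a city $j\in U$ that minimizes the *score*

$$c_{ij}+V(j,U\setminus j).$$

Ties may be broken in any way. The *ratio* of a policy is its expected cost divided by $\mathrm{OPT}$.

## 3. Approximate Linear Program

Fix a start $s\in N$ and a nonempty set $W\subseteq N\setminus s$. A *move* is a tuple $(i,U,c,j)$ such that

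- either $(i,U)=(s,W)$, or $i\in W$ and $U\subseteq W\setminus i$;
- $c\in\mathscr C_i$;
- $j\in U$ if $U\neq\varnothing$, and $j=0$ otherwise.

Within a move, $c_k$ denotes the entry of $c$ for arc $(i,k)$. The move uses arc $(i,j)$ and costs $c_j$. Consider the functions

$$y_{i,U}(c)=\lambda_{i0}+\sum_{k\in U}(\lambda_{ik}+\eta_{ik}c_k)+\eta_{i0}c_0\,[U=\varnothing],$$

and define

$$f(s,W)=\max_{\lambda,\eta}\big\{y_{s,W}(\bar c_s):\ y_{i,U}(c)\le c_j+y_{j,U\setminus j}(\bar c_j)\text{ for every move }(i,U,c,j)\big\}, \tag{2}$$

where the last term is zero when $j=0$. This is program (9) of Toriello et al. (2014), recomputed for start $s$ and city set $W$. We set $f(s,\varnothing)=\bar c_{s0}$. Their *rollout policy* is the $f$-policy.

To state the dual, let $\mu$ assign nonnegative masses to finitely many moves. Write

$$\operatorname{out}_i(\phi)=\sum_{U,c,j}\mu(i,U,c,j)\,\phi(U,c),\qquad \operatorname{in}_i(\phi)=\sum_{u,U,c}\mu(u,U,c,i)\,\phi(U\setminus i),$$

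except that $\operatorname{in}_s(\phi)=\phi(W)$. We call $\mu$ a *relaxed flow* for $(s,W)$ if, for all $i\in W\cup s$ and $k\in W$,

$$\operatorname{out}_i(1)=\operatorname{in}_i(1), \tag{3a}$$

$$\operatorname{out}_i([k\in U])=\operatorname{in}_i([k\in U]), \tag{3b}$$

$$\operatorname{out}_i(c_k[k\in U])=\bar c_{ik}\operatorname{in}_i([k\in U]), \tag{3c}$$

$$\operatorname{out}_i(c_0[U=\varnothing])=\bar c_{i0}\operatorname{in}_i([U=\varnothing]). \tag{3d}$$

Its cost is $\sum\mu(i,U,c,j)c_j$. By strong duality (Toriello et al. 2014, Proposition 5), a relaxed flow of minimum cost exists, and its cost is $f(s,W)$. The cost and the constraints are linear in $c$. We may therefore allow moves with $c\in\operatorname{conv}(\mathscr C_i)$, since each can be split into finitely many ordinary moves.

**Lemma 1.** *Let $\mu$ be a relaxed flow for $(s,W)$ and let $k\in W$. The moves with $k\in U$ form a unit flow from $s$ to $k$, and the other moves form a unit flow from $k$ to $0$. Each vertex of $W\cup0$ is entered with mass one, so the total mass is $|W|+1$.*

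*Proof.* The moves with $k\in U$ leave $s$ with mass one and are balanced at each city of $W\setminus k$ by (3b). None leaves $k$, and none enters $s$ or $0$. They therefore enter $k$ with mass one, and they include every move that enters $k$. By (3a), all the moves together form a unit flow from $s$ to $0$. Subtracting the first flow gives the second. □

### 3.1. Robust Strengthenings

Call a distribution of independent cost vectors *admissible for $W$* if the vector at each $i$ lies in $\mathscr C_i$ and each arc $(i,k)$ with $k\in W\cup0$ has mean $\bar c_{ik}$. Let $g(s,W)$ be the infimum, over admissible distributions, of the optimal expected cost from $(s,W)$.

Any lower bound that is valid for every distribution with these supports and means is at most $g(s,W)$. Indeed, mixing each vector of an admissible distribution with a small amount of the true one restores the full support and changes the optimal cost arbitrarily little. Thus $g$ is the strongest bound that uses the same data as (2), however much computation is allowed.

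**Proposition 1.** *In a $\Gamma$-instance, $0\le f(s,W)\le g(s,W)\le v(s,W)\le\mathrm{OPT}$.*

*Proof.* The zero solution is feasible in (2). Each $y_{i,U}$ is affine and involves only arcs into $W\cup0$, so its expectation under any admissible distribution is $y_{i,U}(\bar c_i)$. For feasible $(\lambda,\eta)$, induction on $|U|$ shows that this is at most the optimal expected cost from $(i,U)$ under that distribution. Hence $f\le g$. The true distribution is admissible, so $g\le v$. The last inequality follows from (iii). □

We call $V$ a *robust strengthening* if $f\le V\le g$. This includes $f$ itself.

### 3.2. Inserting Cities

The next lemma is used only for the upper bounds. Fix an optimal relaxed flow for $(s,W)$ in a $\Gamma$-instance. Let $\ell_a$ be the part of its cost that comes from moves entering $a\in W$, so that $\sum_a\ell_a\le f(s,W)$.

**Lemma 2.** *Let $R\subseteq N\setminus(W\cup s)$ be partitioned into ordered lists $R_a$, $a\in W$, some of which may be empty. Let $\Lambda_a$ be the $d$-length of the cycle that starts at $a$, follows $R_a$ and returns to $a$, with $\Lambda_a=0$ if $R_a$ is empty. Put $\Lambda=\sum_a\Lambda_a$. Then*

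$$f(s,W\cup R)\le\Gamma\,\big(f(s,W)+\Lambda\big). \tag{4a}$$

*If the instance is rectangular, then also*

$$f(s,W\cup R)\le f(s,W)+\Gamma\Lambda+(\Gamma-1)\sum_{a:\,R_a\ne\varnothing}\ell_a. \tag{4b}$$

*Proof.* We visit $R_a$ immediately before $a$. For $U\subseteq W$, put $U^+=U\cup\bigcup_{a\in U}R_a$. Keep the moves that enter the depot. Replace every other move $(i,U,c,a)$ by a chain of moves of the same mass. The chain starts at $i$ with unvisited set $U^+$, passes through $R_a$ in order, and ends at $a$, deleting each city from the unvisited set as it is reached. It arrives at $a$ with unvisited set $(U\setminus a)^+$.

At each $r\in R_a$ the chain uses the cost vector $\bar c_r$. At $i$ it uses a vector $c'$. For (4a) we take $c'=\bar c_i$. For (4b) we take $c'_k=\bar c_{ik}$ for $k\in R$ and $c'_k=c_k$ otherwise; this vector lies in $\operatorname{conv}(\mathscr C_i)$ because the instance is rectangular.

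We check (3) for $(s,W\cup R)$. At $r\in R$, each chain arrives and departs with the same nonempty unvisited set and uses the mean cost vector, so all four constraints hold. At $i\in W\cup s$, constraints (3a) and (3d) are unchanged, because $U^+$ is empty exactly when $U$ is. If $k\in R_a\cup a$, then $k\in U^+$ exactly when $a\in U$. Hence (3b) for $k$ follows from the old (3b) for $a$. Finally, (3c) follows from (3b) for each coordinate that was set to its mean, and it is unchanged for the other coordinates.

By (i) and (ii), the chain that replaces $(i,U,c,a)$ costs at most $\Gamma(d_{ia}+\Lambda_a)\le\Gamma(c_a+\Lambda_a)$. Each $a$ is entered with mass one, so summing gives (4a). In the construction for (4b), moves with $R_a=\varnothing$ keep their cost, which gives the sharper bound. □

## 4. Lower Bounds for Price-Directed Policies

### 4.1. Nearly Deterministic Instances

In both of our constructions the costs take fixed nominal values with probability close to one, while the supports admit much more favorable distributions with the same relevant means. We first describe what the constructions share.

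Choose $\gamma\in(1,\Gamma]$, positions $x_i\in\mathbb R$ with $x_0=0$, and *base costs* $b$ such that

$$|x_i-x_j|\le b_{ij}\le\gamma|x_i-x_j|\quad\text{for all arcs},\qquad b_{i0}=|x_i|, \tag{5a}$$

$$b_{ik}\le b_{ij}+b_{jk}\quad\text{for distinct } i,j\in N,\ k\in N\cup0, \tag{5b}$$

$$v^b(i,N\setminus i)\le v^b(0,N)\quad\text{for } i\in N. \tag{5c}$$

We perturb these costs to steer the policy along the cities $1,\dots,M$, for some $M\le n$. Take $\sigma>0$ and numbers $\varepsilon_1>\dots>\varepsilon_{M-1}>0$ with sum at most $\sigma/4$. Let $\sigma_{ij}=\sigma-\varepsilon_t$ if $\{i,j\}=\{t,t+1\}$ with $1\le t<M$, and let $\sigma_{ij}=\sigma$ otherwise. Define the smallest costs $d$ and the *nominal costs* $m$ by

$$d_{ij}=|x_i-x_j|+\sigma_{ij},\qquad m_{ij}=\begin{cases}b_{0j}+\gamma\sigma,& i=0,\ j\ge2,\\ b_{ij}+\sigma_{ij},&\text{otherwise.}\end{cases}$$

Then $d\le m\le\gamma d$. Since $3\sigma/4\le\sigma_{ij}\le\sigma$, the matrix $d$ is a metric. We write $d_i$ and $m_i$ for the vectors of outgoing costs at $i$.

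The distributions depend on a small parameter $p>0$. All other data are fixed before $p$, and the constants in $O(p)$ may depend on them. Call an arc *wide* if its cost can exceed its nominal cost. Our distributions will have the following properties.

- Each $\mathscr C_i$ is finite and does not depend on $p$, and $C_i=m_i$ with probability $1-O(p)$.
- The smallest value of $C_{ij}$ is $d_{ij}$, and its largest value is at most $\Gamma d_{ij}$.
- No arc into the depot is wide. Since $m_{i0}=d_{i0}$, these arcs are deterministic.

Call a move $(i,U,c,j)$ *exceptional* if $c_k<m_{ik}$ for some $k\in U$ such that $(i,k)$ is not wide. A move that is not exceptional pays the nominal cost unless it uses a wide arc.

**Lemma 3.** *For small enough $p$, an instance with these properties is a $\Gamma$-instance, and*

$$\mathrm{OPT}\le v^b(0,N)+(n+1)\gamma\sigma+O(p).$$

*In every relaxed flow, the exceptional moves have total mass $O(p)$.*

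*Proof.* Conditions (i) and (ii) hold by construction. Costs are bounded and are all nominal with probability $1-O(p)$, so $|v-v^m|=O(p)$ in every state. This gives the bound on $\mathrm{OPT}$. It also shows that (iii) holds for small $p$ if it holds strictly for $v^m$.

By (5b), removing a city from a path that starts in $N$ saves at least $\sigma/2$ in nominal cost. Hence $v^m(i,U\cup j)\ge v^m(i,U)+\sigma/2$. By (5c),

$$v^m(0,N)\ge v^b(0,N)+(n+1)\sigma-\sigma/4>v^b(i,N\setminus i)+n\sigma\ge v^m(i,N\setminus i).$$

For the last claim, consider a relaxed flow for $(s,W)$ and an arc $(i,k)$ that is not wide, with $i\in W\cup s$ and $k\in W$. By (3b), (3c) and Lemma 1,

$$\operatorname{out}_i\big((m_{ik}-c_k)[k\in U]\big)=(m_{ik}-\bar c_{ik})\operatorname{in}_i([k\in U])=O(p).$$

On the finite set $\mathscr C_i$, the quantity $m_{ik}-c_k$ is nonnegative, and its positive values are bounded away from zero. So the moves that $(i,k)$ makes exceptional have mass $O(p)$. Now sum over the arcs. □

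### 4.2. Supports with Few Points

**Theorem 1.** *Let $\Gamma>1$ and $\delta>0$, let $K\ge2$ and $n\ge2K+3$ be integers, and put $\gamma=\Gamma-(\Gamma-1)/K$. There is a $\Gamma$-instance with $n$ cities and at most $K+2$ points in each support on which, for every robust strengthening $V$, every $V$-policy has ratio at least*

$$\frac{\gamma(\gamma-1)}{(\gamma+1)^2}\,(n-2K-2)-\delta.$$

For $K=2$, each support has at most four points and the bound is $(\Gamma^2-1)(n-6)/(\Gamma+3)^2-\delta$.

The idea is to give most cities rare scenarios in which one long outgoing arc is cheap. On the long arcs these scenarios average to the nominal cost, so the means of those arcs do not reveal how rare the scenarios are. Only the arcs to certain lower-numbered cities reveal it. Once those cities have been visited, the evidence disappears from the remaining problem and the bound counts on the saving. The salesman goes to collect it and finds nominal costs. His visit, however, has just removed the evidence about the next city, which lies on the other side of the depot.

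*Proof.* **The instance.** Put $M=n-2K$, $D=(\gamma-1)/2$ and $\beta=\gamma(\gamma-1)$. Call the cities $1,\dots,M$ *inner* and the others *outer*. They occupy four sites:

| Site | Cities | Position |
|---|---|---|
| $P$ | $K$ outer cities | $-D-1$ |
| $A$ | odd inner cities | $-D$ |
| $B$ | even inner cities | $D$ |
| $Q$ | $K$ outer cities | $D+1$ |

The two *sides* are $P\cup A$ and $B\cup Q$, and an arc *crosses* if it joins them. An arc enters a site if only its head lies there, and leaves the site if only its tail does. Define

$$b_{ij}=\beta\,[(i,j)\text{ crosses}]+D\,[0\in\{i,j\}]+\gamma\,[(i,j)\text{ enters }P\text{ or }Q]+[(i,j)\text{ leaves }P\text{ or }Q].$$

Each part of the line traversed by an arc is charged $1$ or $\gamma$ per unit length, and arcs into the depot are charged $1$ throughout. This gives (5a). Each of the four terms satisfies (5b).

Every tour uses two depot arcs, crosses at least once, and enters and leaves both $P$ and $Q$. The order $A,P,B,Q$ pays for nothing else, so

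$$v^b(0,N)=2D+\beta+2(\gamma+1)=(\gamma+1)^2.$$

From any city, we can finish its site, then its side, and then the other side, at a base cost of at most $D+\beta+2(\gamma+1)$. This gives (5c). Define $d$ and $m$ as in §4.1, with $\sigma\le\beta$ and any permitted $\varepsilon_1,\dots,\varepsilon_{M-1}$.

For an inner city $u$, let $F_u$ be the outer site on the opposite side. For $j\in F_u$ we have $d_{uj}=\gamma+\sigma$ and $m_{uj}=d_{uj}+\beta$. For each $k\in F_u$, define a vector $c^{u,k}$ by

$$c^{u,k}_j=\begin{cases}d_{uj},& j=k\text{ or }1\le j<u,\\ m_{uj}+\beta/(K-1),& j\in F_u\setminus k,\\ m_{uj},&\text{otherwise.}\end{cases}$$

Every $C_i$ equals $d_i$ with probability $p$. At an inner city $u$, each of the $K$ vectors $c^{u,k}$ also has probability $p$. The remaining probability goes to the nominal vector.

The wide arcs are exactly those from an inner city $u$ to $F_u$. By the choice of $\gamma$, their largest cost is

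$$\gamma^2+\frac{\beta}{K-1}+\sigma=\Gamma\gamma+\sigma\le\Gamma d_{uj}.$$

Thus Lemma 3 applies.

Fix $t\in\{0,\dots,M-2\}$, and put $r=t+1$ and $H=2(\gamma+1)+D+(n-t)\sigma$. We claim that

$$g(r,N_r)\le H, \tag{6}$$

and that for every $j\in N_r$,

$$f(j,N_t\setminus j)\ge H-\gamma\,[j\text{ is outer}]+(\beta-\varepsilon_r)\,[j\text{ and }r\text{ are on opposite sides}]-O(p). \tag{7}$$

**Proof of (6).** For $u\in\{r,r+1\}$, transfer the probability of the nominal vector equally to the vectors $c^{u,k}$. For each head $j\notin\{1,\dots,u-1\}$, the average of $c^{u,k}_j$ over $k$ is $m_{uj}$. So only the means of arcs into $\{1,\dots,r\}$ change, and the new distribution is admissible for $N_r$. Under it, some arc from $u$ to $F_u$ always costs $\gamma+\sigma$.

Starting at $r$, take such an arc and visit all of $F_r$. Go to the adjacent inner site, which contains $r+1$, and visit its remaining cities with $r+1$ last. Take a cheap arc to $F_{r+1}$ and visit that site. Then visit any remaining inner cities and return to the depot. The route has $n-t$ arcs, and its cost is at most $\gamma+1+\gamma+1+D+(n-t)\sigma=H$.

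**Proof of (7).** Take an optimal relaxed flow for $(j,N_t\setminus j)$. Give each move a *charge* of $\sigma$, plus $\gamma$ if it enters $P$ or $Q$, plus $1$ if it leaves $P$ or $Q$, plus $D$ if it enters the depot.

Since $K\ge2$, each outer site contains a city other than $j$. Applying Lemma 1 to that city shows that the site is left with mass at least one. It is also entered with mass at least one unless it contains $j$. The total charge is therefore at least $H-\gamma[j\text{ is outer}]$.

A move on a wide arc costs at least $\gamma+\sigma$, which is its charge. A move that pays the nominal cost pays exactly its charge if it does not cross. If it crosses, it pays at least $\beta-\varepsilon_r>0$ more, since both its endpoints lie in $N_t$. In particular, every move that is not exceptional pays at least its charge.

Now suppose that $j$ and $r$ are on opposite sides. By Lemma 1, the moves with $r\in U$ cross from the side of $j$ to the side of $r$ with mass at least one. Consider such a move that is not exceptional, and let $u$ be its tail.

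- If $u$ is outer, the arc is not wide, so the move pays the nominal cost.
- If $u$ is inner, then $u>r$. The arc $(u,r)$ is not wide, and $m_{ur}-d_{ur}=(\gamma-1)^2>0$. Every vector of $\mathscr C_u$ other than $m_u$ has $c_r=d_{ur}$ and would make the move exceptional. So $c=m_u$, and again the move pays the nominal cost.

Each of these moves thus pays at least $\beta-\varepsilon_r$ above its charge. Exceptional moves have mass $O(p)$, and (7) follows.

**The policy.** Suppose the salesman is at $t$, has $N_t$ left to visit, and observes $m_t$. We use $V\le g$ for city $r$ and $V\ge f$ for the others.

If $t=0$, city $1$ has score at most $D+\sigma+H$, and every other city has score at least $D+\gamma\sigma+H-O(p)$.

If $t\ge1$, city $r$ has score at most $\beta+\sigma-\varepsilon_t+H$. For every other $j\in N_t$,

$$m_{tj}=\sigma+\gamma\,[j\text{ is outer}]+\beta\,[j\text{ and }r\text{ are on the same side}],$$

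so by (7) its score is at least $\beta+\sigma-\varepsilon_r+H-O(p)$.

Since $\gamma>1$ and $\varepsilon_r<\varepsilon_t$, city $r$ is the unique minimizer in both cases when $p$ is small. With probability $1-O(p)$ all costs are nominal. The policy then begins with $1,2,\dots,M-1$ and pays at least $(M-2)\beta$. By Lemma 3, its ratio is at least

$$\frac{(1-O(p))(M-2)\beta}{(\gamma+1)^2+(n+1)\gamma\sigma+O(p)}.$$

Choosing first $\sigma$ and then $p$ small enough completes the proof. □

### 4.3. Independent Arc Costs

The preceding construction uses correlation between arcs with the same tail. Without correlation the loss can still be polynomial.

**Theorem 2.** *Let $\Gamma>1$ and $n\ge14$, and put $k=\lfloor\sqrt{(n-2)/3}\rfloor$. There is a rectangular $\Gamma$-instance with $n$ cities, whose arc costs are mutually independent and take at most three values each, on which, for every robust strengthening $V$, every $V$-policy has ratio at least $(1-1/\Gamma)(k-1)/32$.*

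Here each of $k$ nearby locations holds $k$ cities, which appear to offer savings of $k$ different sizes. The policy visits all the locations once for each size.

*Proof.* **The instance.** Put $\gamma=\min\{2,(\Gamma+1)/2\}$, $M=k^2$ and $L=8k/(\gamma-1)$. City $u\in\{1,\dots,M\}$ belongs to *pass* $q_u=\lceil u/k\rceil$. In increasing order of $u$, the positions $x_u$ are $1,\dots,k$ in an odd pass and $k,\dots,1$ in an even pass. Each such $u$ has two cities of its own, called its *targets*, at position

$$z_u=L-\frac{x_u+\gamma q_u}{\gamma-1}.$$

Since $x_u+\gamma q_u\le3k$ and $\gamma\le2$, we have $5k\le z_u<L$. The other $n-3k^2\ge2$ cities are at $L$. The choice of $z_u$ gives

$$(z_u-x_u)+\gamma(L-z_u)=L+\gamma q_u. \tag{8}$$

Let $b_{ij}=\gamma(x_j-x_i)^++(x_i-x_j)^+$. Then (5) holds, and $v^b(0,N)=(\gamma+1)L$. Put $\varepsilon_t=5^{-t}(\gamma-1)\sigma$ for $0\le t<M$. The numbers $\varepsilon_1,\dots,\varepsilon_{M-1}$ have sum at most $\sigma/4$, and we define $d$ and $m$ from them as in §4.1.

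The arc costs are independent. An arc from $u$ to one of its targets $j$ costs $d_{uj}$, $m_{uj}$ or $2m_{uj}-d_{uj}$, with probabilities $p$, $1-2p$ and $p$. These are the only wide arcs. Every other arc $(i,j)$ costs $d_{ij}$ with probability $p$ and $m_{ij}$ otherwise. Since $2\gamma-1\le\Gamma$, Lemma 3 applies. Each support is a product set, so the instance is rectangular.

Fix $t\in\{0,\dots,M-1\}$ and put $r=t+1$. Suppose the salesman is at $t$, has $N_t$ left to visit, and observes $m_t$. Let

$$S=m_{tr}+2L+\gamma q_r+(n-t)\sigma.$$

**The score of $r$ is at most $S$.** Change the joint distribution of the two wide arcs at $r$ so that a uniformly chosen one takes its smallest value and the other takes its largest. All means are preserved, so this distribution is admissible. From $r$, take the cheap arc, continue to a city at $L$, and visit the remaining cities from right to left on the way to the depot. By (8), this shows that $g(r,N_r)\le2L+\gamma q_r+(n-t)\sigma$.

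**Every other score exceeds $S$.** Let $j\in N_r$, and choose a city $e\ne j$ at position $L$. Obtain $b'$ from $b$ by lowering the cost of each wide arc with tail $u>t$ to $z_u-x_u$. Write $\operatorname{dist}$ for shortest-path distance under $b'$. We first show that

$$\operatorname{dist}(t,e)\ge b_{tr}+L+\gamma q_r. \tag{9}$$

Since $b_{tr}\le\gamma$, the right-hand side is at most $L+4k$. A path with no lowered arc costs at least $\gamma(L-x_t)\ge L+6k$.

For any other path, let $u>t$ be the tail of its last lowered arc. By (8), the part from that arc onward costs at least $L+\gamma q_u$. The earlier part costs at least $b_{tu}$. This follows from the triangle inequality if it has no lowered arc. Otherwise it returns from a position at least $5k$ to a position at most $k$, and so costs at least $4k\ge b_{tu}$.

If $q_u=q_r$, then $x_r$ lies weakly between $x_t$ and $x_u$, so $b_{tu}\ge b_{tr}$. If $q_u>q_r$, then $\gamma q_u\ge\gamma q_r+b_{tr}$. In both cases the path satisfies the bound in (9).

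Now take an optimal relaxed flow for $(j,N_t\setminus j)$. A move on an arc $(i,l)$ that is not exceptional costs at least $b'_{il}+\sigma_{il}$. By Lemma 1, the relaxed flow splits into unit flows from $j$ to $e$ and from $e$ to $0$, so the terms $b'_{il}$ contribute at least $\operatorname{dist}(j,e)+L$. The total mass is $n-t$, and each arc has mass at most one. The terms $\sigma_{il}$ therefore contribute at least

$$(n-t)\sigma-2\sum_{t<u<M}\varepsilon_u\ge(n-t)\sigma-\varepsilon_t/2.$$

We also have $m_{tj}-b_{tj}=m_{tr}-b_{tr}+\varepsilon_t$, including when $t=0$. Using Lemma 3 and (9), the score of $j$ is at least

$$m_{tr}-b_{tr}+\big(b_{tj}+\operatorname{dist}(j,e)\big)+L+(n-t)\sigma+\frac{\varepsilon_t}{2}-O(p)\ \ge\ S+\frac{\varepsilon_t}{2}-O(p).$$

**The policy.** For small $p$ and nominal costs, the policy thus begins with $1,\dots,M$. Each odd pass costs at least $\gamma(k-1)$ and each even pass at least $k-1$, for a total of at least $(\gamma+1)k(k-1)/2$. By Lemma 3, as first $p$ and then $\sigma$ tend to zero, the resulting lower bound on the ratio tends to

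$$\frac{k(k-1)}{2L}=\frac{(\gamma-1)(k-1)}{16}.$$

Since $\gamma-1>(1-1/\Gamma)/2$, the theorem follows. □

## 5. Upper Bounds for the Rollout Policy

**Theorem 3.** *On every $\Gamma$-instance, the rollout policy has ratio at most*

$$\Big(1-\frac1\Gamma\Big)n+O\big(\Gamma\sqrt{n\log n}\big).$$

*On every rectangular $\Gamma$-instance, its ratio is $O(\Gamma n^{2/3}\log^{1/3}n)$. The implied constants are absolute.*

We prove these bounds for every realization of the costs and every tie-breaking rule. The argument compares each decision with a jump to a nearby city that the policy itself visits later. The ALP values then nearly telescope, and what remains is the cost of reinserting the cities that the jump would skip.

Fix a realization and number the cities in the order of visit. Let $T\le\mathrm{OPT}$ be the length of a shortest tour under $d$. Place each city in $[0,T)$ at its distance from the depot along that tour. By (ii), the $d$-distance between two cities is at most the distance between their positions.

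Let $k$ and $q$ be positive integers, and divide $[0,T)$ into $k$ equal *blocks*. Let $s(t)$ be the first city after $t$ in the same block, if there is one. Call $t\in N$ *regular* if $s(t)$ exists and $s(t)\le n-q$. The map $s$ is injective, so at most $k+q$ cities are not regular. For regular $t$, put

$$W^t=N_{s(t)},\qquad R^t=\{t+1,\dots,s(t)-1\},$$

and fix an optimal relaxed flow for $(s(t),W^t)$. The following lemma, proved in the appendix, supplies the lists for Lemma 2.

**Lemma 4.** *Let $h=\lceil\log_2n\rceil$. For the regular cities $t$, the sets $R^t$ can be partitioned into lists $R^t_a$, $a\in W^t$, so that the quantities of Lemma 2 satisfy*

$$\sum_{a:\,R^t_a\ne\varnothing}\ell^t_a\le\frac{\mathrm{OPT}}q\quad\text{for each regular }t,\qquad\sum_{t\text{ regular}}\Lambda^t\le10\,kqhT.$$

*Proof of Theorem 3.* Write $f_t=f(t,N_t)$ for $t\in N$. For regular $t$, put

$$f'_t=f\big(s(t),W^t\cup R^t\big),\qquad\Delta_t=f'_t-f_{s(t)}.$$

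At city $t$, the score of $t+1$ is no larger than that of $s(t)$. The arc from $t$ to $s(t)$ costs at most $\Gamma T/k$, so

$$c_{t,t+1}\le\frac{\Gamma T}{k}+\Delta_t+f_{s(t)}-f_{t+1}.$$

On the regular cities, both $t\mapsto s(t)$ and $t\mapsto t+1$ are injective maps into $N$, and the second omits at most $k+q$ values. Proposition 1 therefore gives

$$\sum_{t\text{ regular}}\big(f_{s(t)}-f_{t+1}\big)\le(k+q)\,\mathrm{OPT}.$$

There are at most $k+q+1$ other steps, and each costs at most $\Gamma T$. Hence the cost of the tour is at most

$$\Big(\frac{\Gamma n}{k}+(\Gamma+1)(k+q+1)\Big)\mathrm{OPT}+\sum_{t\text{ regular}}\Delta_t. \tag{10}$$

For general supports, (4a) gives $f_{s(t)}\ge f'_t/\Gamma-\Lambda^t$. Since $f'_t\le\mathrm{OPT}$, it follows that

$$\Delta_t\le(1-1/\Gamma)\,\mathrm{OPT}+\Lambda^t.$$

With $q=1$, Lemma 4 and (10) bound the ratio by $(1-1/\Gamma)n+O(\Gamma(n/k+kh))$. Take $k=\lceil\sqrt{n/h}\,\rceil$.

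For a rectangular instance, (4b) and Lemma 4 give

$$\Delta_t\le\Gamma\Lambda^t+(\Gamma-1)\,\mathrm{OPT}/q.$$

The ratio is then $O(\Gamma(n/k+n/q+kqh))$. Take $k=q=\lceil(n/h)^{1/3}\rceil$. □

**Corollary 1.** *Let $\rho(n,\Gamma)$ be the supremum of the rollout policy's ratio over $\Gamma$-instances with $n$ cities. For every fixed $\Gamma>1$,*

$$\Big(\frac{\Gamma}{\Gamma+1}\Big)^2\Big(1-\frac1\Gamma\Big)\le\liminf_{n\to\infty}\frac{\rho(n,\Gamma)}n\le\limsup_{n\to\infty}\frac{\rho(n,\Gamma)}n\le1-\frac1\Gamma.$$

*Proof.* Apply Theorem 1 with $K=\lceil\sqrt n\,\rceil$, so that $\gamma\to\Gamma$ and $K/n\to0$. The last inequality is Theorem 3. □

## 6. Conclusions

Under the assumptions of Toriello et al. (2014), the linear order of their rollout guarantee is correct for every fixed $\Gamma>1$. For $\Gamma=1$, Theorem 3 gives a sublinear ratio, so the linear loss is caused by uncertainty. It cannot be removed by strengthening the lower bound while using only the supports and means of the remaining problem. Hyper-rectangular supports make the loss sublinear, but it can still be polynomial.

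We have not determined the exact coefficient in Corollary 1, although the ratio of our two bounds tends to one as $\Gamma$ grows. Nor have we determined the exponent for rectangular instances, which lies between $1/2$ and $2/3$.

Our examples use rare scenarios and small, though strict, differences between scores. They do not cover bounds that use variances, policies that look two or more steps ahead, or the heuristic based on mean costs that Toriello et al. (2014) test computationally. It would be useful to know whether variances or one more step of lookahead give a sublinear guarantee for arbitrary supports.

## Appendix

### Remaining Proof

*Proof of Lemma 4.* For $l=0,\dots,h$, divide $[0,T)$ into $2^l$ equal half-open intervals, called the intervals of level $l$. Write $|I|$ for the length of an interval $I$.

Fix a regular $t$, and call an interval *full* if it contains at least $q$ cities of $W^t$. The interval of level $0$ is full because $s(t)\le n-q$. For each $r\in R^t$, let $I(r)$ be the smallest full interval containing $r$. Let $\mathscr I^t$ consist of the inclusion-maximal intervals among the $I(r)$. These are disjoint and cover $R^t$.

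In each $I\in\mathscr I^t$, choose a city $a\in W^t$ with the smallest value of $\ell^t_a$. Let $R^t_a$ list the cities of $R^t$ in $I$, in order of position. The intervals are disjoint and full, so the chosen values $\ell^t_a$ have sum at most $f(s(t),W^t)/q\le\mathrm{OPT}/q$. The cycle through $a$ and $R^t_a$ has length at most $2|I|$, so

$$\Lambda^t\le2\sum_{I\in\mathscr I^t}|I|.$$

It remains to sum over $t$. Each city $r$ belongs to $R^t$ for at most $k$ values of $t$, because each block has at most one city $t$ with $t<r<s(t)$.

If $I\in\mathscr I^t$ has level $h$, charge $|I|\le T/n$ to a city of $R^t$ in $I$. Each city is charged at most $k$ times, so these intervals contribute at most $kT$.

Otherwise, $I=I(r)$ for some $r\in R^t$, and the half $J$ of $I$ that contains $r$ is not full. Let $r'$ be the highest-numbered city of $R^t$ in $J$. The cities of $J$ with higher numbers are at most $q-1$ cities of $W^t$ and possibly $s(t)$. Thus $r'$ is among the $q+1$ highest-numbered cities of $J$. Charge $|I|=2|J|$ to the pair $(J,r')$. For each $J$, at most $q+1$ pairs are ever charged, each at most $k$ times. The intervals of levels $1,\dots,h$ have total length $hT$, so these charges total at most $2(q+1)khT$.

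Altogether,

$$\sum_{t\text{ regular}}\Lambda^t\le2kT\big(1+2(q+1)h\big)\le10\,kqhT.\qquad\square$$

## References

Bertsekas DP, Tsitsiklis JN, Wu C (1997) Rollout algorithms for combinatorial optimization. *J. Heuristics* 3(3):245–262.

Christofides N (1976) Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Carnegie Mellon University, Pittsburgh.

Cooper WL (2002) Asymptotic behavior of an allocation policy for revenue management. *Oper. Res.* 50(4):720–727.

Cristi A, Russo M, Zhang J (2026) Moment ambiguity and the limits of robust stochastic optimization. Preprint, arXiv:2609.31090.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6):850–865.

Hansson A, Wahlberg B (2026) Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. Preprint, arXiv:2605.22965.

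Imase M, Waxman BM (1991) Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4(3):369–384.

Rosenkrantz DJ, Stearns RE, Lewis PM (1977) An analysis of several heuristics for the traveling salesman problem. *SIAM J. Comput.* 6(3):563–581.

Sebő A (2013) Eight-fifth approximation for TSP paths. *Proc. 16th Conf. Integer Programming and Combinatorial Optim.*, Lecture Notes in Computer Science, Vol. 7801 (Springer, Berlin), 362–374.

*The integrality gap for path TSP is 3/2* (2026) Preprint, arXiv:2612.22861.

Toriello A (2014) Optimal toll design: A lower bound framework for the asymmetric traveling salesman problem. *Math. Programming* 144:247–264.

Toriello A, Haskell WB, Poremba M (2014) A dynamic traveling salesman problem with stochastic arc costs. *Oper. Res.* 62(5):1107–1125.

Traub V, Vygen J (2018) An improved upper bound on the integrality ratio for the *s*-*t*-path TSP. arXiv:1808.10734.

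Wong RT (1980) Integer programming formulations of the traveling salesman problem. *Proc. IEEE Internat. Conf. Circuits and Computers*, 149–152.
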